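# Quantum Finite-Sum Optimization by Cutting Planes and Grover Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_1,\dots,f_n\colon\mathbb R^d\to\mathbb R$ be convex and $\ell$-smooth, and let $\psi$ be a known $\mu$-strongly convex function. Zhang, Zhang, Fang, Wang and Li (2024) gave a quantum algorithm that minimizes $\frac1n\sum_i f_i+\psi$ with $\tilde O\big(n+\sqrt d+\sqrt{\ell/\mu}\,(n^{1/3}d^{1/3}+n^{-2/3}d^{5/6})\big)$ gradient queries. They also gave analogous bounds without smoothness or strong convexity. We give a short proof of all four cases of their theorem. It uses no acceleration, mean estimation, debiasing or smoothing: the algorithm is a center-of-gravity method in which Grover search chooses the component to cut. The only results we import are Grover search and Prékopa's theorem. The proof yields the stronger bound $\tilde O\big(n+\sqrt d+\sqrt{d\ell/\mu}\big)$, and the output is always $\epsilon$-optimal.

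## 1. Introduction

Training a model on $n$ examples typically means minimizing an average of $n$ losses plus a regularizer,
$$F(x):=f(x)+\psi(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).$$
Here $\psi\colon\mathbb R^d\to\mathbb R$ is convex and known, while the convex components $f_i\colon\mathbb R^d\to\mathbb R$ are accessed through their gradients.

Classical algorithms exploit this structure by variance reduction (Johnson & Zhang, 2013), which Katyusha (Allen-Zhu, 2017) combines with acceleration. Quantum speedups for stochastic optimization (Sidford & Zhang, 2023; Marsden et al., 2025) are built on multivariate quantum mean estimation (Cornelissen et al., 2022). Zhang et al. (2024) joined these two lines of work to obtain a speedup for finite sums in low dimension. For smooth components in high dimension, Senge (2026, §10.31.1) reports that no speedup is possible.

**Contributions.** We give a simpler proof of the main theorem of Zhang et al. (2024), their Theorem 1. Their lower bounds and their nonconvex result are separate statements and are not treated here. We work in their oracle model.

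**Definition 1 (Quantum finite-sum oracle).** A query is one application of the unitary
$$O_F\colon\ |x\rangle|i\rangle|0\rangle\mapsto|x\rangle|i\rangle|\nabla f_i(x)\rangle$$
or of its inverse. Where $f_i$ is not differentiable, $\nabla f_i(x)$ is an arbitrary fixed subgradient.

**Finite-sum convex optimization.** Write $F^*=\min F$.

**Problem 1.** Given $O_F$ and $\epsilon>0$, output a point $x$ with $\mathbb E F(x)\le F^*+\epsilon$.

The problem has four cases, and we attach a parameter $A$ to each.

1. The $f_i$ are $\ell$-smooth and $\psi$ is $\mu$-strongly convex: $A=\sqrt{\ell/\mu}$.
2. The $f_i$ are $\ell$-smooth and $F$ has a minimizer of norm at most $R$: $A=R\sqrt{\ell/\epsilon}$.
3. The $f_i$ are $L$-Lipschitz and $\psi$ is $\mu$-strongly convex: $A=L/\sqrt{\mu\epsilon}$.
4. The $f_i$ are $L$-Lipschitz and $F$ has a minimizer of norm at most $R$: $A=LR/\epsilon$.

Zhang et al. print $L/\sqrt{\lambda\mu}$ in Case 3, but the geometric sum in their proof evaluates to $L/\sqrt{\mu\epsilon}$.

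**Theorem 1 (Informal version of Theorem 2 and Corollary 1).** *Each case of Problem 1 can be solved with an expected $\tilde O\big(n+\sqrt d+A\sqrt d\big)$ queries.*

This implies their theorem for all $n$ and $d$, because
$$\sqrt d=\big(n^{1/3}d^{1/3}\big)^{2/3}\big(n^{-2/3}d^{5/6}\big)^{1/3}\le n^{1/3}d^{1/3}+n^{-2/3}d^{5/6}.$$
Table 1 compares our proof with theirs, which is the only earlier one we know.

**Table 1.** The two proofs.

| | Zhang et al. (2024) | This work |
|---|---|---|
| Coefficient of $A$ | $n^{1/3}d^{1/3}+n^{-2/3}d^{5/6}$ | $\sqrt d$ |
| Quantum result imported | Multivariate mean estimation, made unbiased by multilevel Monte Carlo | Grover search |
| Classical result imported | Convergence of mini-batch Katyusha | Prékopa's theorem |
| Cases 2–4 | Three multistage reductions (Allen-Zhu & Hazan, 2016), two of which smooth the $f_i$ | One choice of $\ell$ and $\mu$, with the $f_i$ unchanged |

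Both theorems count queries only. Between queries our algorithm integrates against a known log-concave density, whereas theirs takes proximal steps. We claim no improvement in running time.

**Techniques.** We keep a piecewise affine lower bound on each $f_i$, and hence a lower model $M\le F$. To halve the optimality gap $G$, we set $\beta\approx d/G$ and add tangent planes, or *cuts*, at the centroid of $e^{-\beta M}$. Up to logarithms, the analysis has three steps.

1. The potential $\ln\int e^{-\beta M}$ can fall by only $d$ in total.
2. If the centroid does not halve the gap, then for some $p$, a fraction $p$ of the components offer a cut of depth $G/p$. Grover search finds one with $p^{-1/2}$ queries.
3. Such a cut lowers the potential by $\min\{d/(np),\,1+d/(\kappa p)\}$, where $\kappa=1+\ell/\mu$.

Since $1+d/(\kappa p)\ge p^{-1/2}\sqrt{d/\kappa}$, each query lowers the potential by $\min\{d/n,\sqrt{d/\kappa}\}$. This gives $n+\sqrt{d\kappa}$ queries. The square root of $\kappa$ thus comes from the AM–GM inequality, and no momentum is needed.

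Several ingredients are borrowed. The center-of-gravity method is due to Levin (1965) and Newman (1965), and separate models for the components appear in Birge & Louveaux (1988). The closest algorithm is that of Dong et al. (2022). It also cuts one component at a time, at the centroid of an exponential measure on outer approximations of the epigraphs. It selects the component with interior-point tools and uses $\tilde O(nd)$ classical queries in our setting. Quantum search for violated constraints is used in linear programming, for example by Objois & Vladu (2026). Our common treatment of smooth and Lipschitz functions follows Devolder et al. (2014). What we add is the balance between the depth of a cut and the cost of finding it.

**Open questions.**

- Is the factor $\sqrt d$ optimal for some range of $\kappa$ when $\sqrt n<d<n$?
- Can the same bound be reached with only proximal steps between queries?

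## 2. Preliminaries

**Notation.** Norms are Euclidean, $t_+=\max\{t,0\}$, and a bar denotes an average over $i\in[n]$, as in $\bar b=\frac1n\sum_i b_i$. We put $\Delta=F(0)-F^*$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $d$, $A$ and $\Delta/\epsilon$; the bounds of Zhang et al. hide $\log(\Delta/\epsilon)$ as well. As in their analysis, real arithmetic is exact.

**Quantum search.** Our only quantum subroutine is search with an unknown number of solutions. We stop it after $O(p^{-1/2})$ steps, repeat it $O(\log 2n)$ times, and check every candidate.

**Lemma 1 (Grover, 1996; Boyer et al., 1998).** *Suppose a test on $[n]$ can be evaluated coherently with $Q$ queries, and let $0<p\le1$. There is an algorithm $\mathrm{Search}(p)$ that makes $O(Qp^{-1/2}\log 2n)$ queries and returns either a passing index or "none". If at least $pn$ indices pass, it returns "none" with probability at most $1/(2n)$.*

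**Log-concave densities.** Prékopa's theorem (1973) states that if $\Phi(u,y)\ge0$ is jointly log-concave, then $u\mapsto\int\Phi(u,y)\,dy$ is log-concave. We need three standard facts, which are proved in Appendix A for completeness.

**Lemma 2.** *Let $M\colon\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex, let $\beta>0$, and let $Y$ have density proportional to $e^{-\beta M}$. Then:*

- *(i) $\mathbb E M(Y)\le\min M+d/\beta$.*
- *(ii) $\Pr[H(Y)\ge\mathbb EH(Y)]\ge1/e$ for every concave $H$ with $H(Y)$ integrable.*
- *(iii) $\Pr[\langle v,Y-\mathbb EY\rangle\le-t]\le\exp\big(-\beta\mu t^2/(2\|v\|^2)\big)$ for all $v\ne0$ and $t>0$.*

## 3. Quantum Algorithm for the Convex Settings

One algorithm covers all four cases. We fix $\delta=\epsilon/64$ and assume that, for some $\ell>0$ and all $i,x,y$,
$$0\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\frac\ell2\|y-x\|^2+\delta.\tag{1}$$
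Convex $\ell$-smooth functions satisfy (1). The slack $\delta$ will admit Lipschitz functions in Section 3.2.

### 3.1. Strongly convex setting

Let $\psi$ be $\mu$-strongly convex and put $\kappa=1+\ell/\mu$. The algorithm keeps a point $z$, a number $G$, and functions $m_1,\dots,m_n$, each a maximum of finitely many affine functions. The *model* is always $M=\psi+\bar m$.

Adding a constant to $f_i$ changes neither the oracle nor $F-F^*$. In the analysis we therefore normalize so that $f_i(z)=0$ for all $i$, and we renormalize whenever $z$ moves.

---

**Algorithm 1: Q-Centroid**

**Parameter:** $K=\lceil\log_4n\rceil+1$.

1. Set $z\leftarrow0$, $m_i(y)\leftarrow\langle\nabla f_i(0),y\rangle$ for all $i$, and $G\leftarrow\psi(z)-\min M$.
2. If $G\le\epsilon$, return $z$.
3. Set $\beta\leftarrow8d/G$ and $\eta\leftarrow G/(32K)$. Let $Y$ have density proportional to $e^{-\beta M}$, and set $x\leftarrow\mathbb EY$. Algorithm 2 now defines $b_i,c_i,h_i,r_i$ for each $i$.
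4. For $k=0,\dots,K-1$, run $\mathrm{Search}(4^{-k})$ with the *level-$k$ test* $h_i-r_i\ge4^k\eta$. As soon as an index $i$ is found, set $m_i\leftarrow\max\{m_i,c_i\}$ and go to Line 2.
5. Compute every $b_i$, and set $G'\leftarrow\psi(x)+\bar b-\min M$.
6. If $G'\le G/2$, set $z\leftarrow x$, $G\leftarrow G'$, and $m_i\leftarrow m_i-b_i$ for all $i$. In either case go to Line 2.

---

The oracle gives no function values, so we find the height of a cut by integrating the gradient from $z$ to $x$.

---

**Algorithm 2: Cut for component $i$**

**Grid:** $0=s_0<\dots<s_J=1$ consists of $\frac12$, the numbers $\frac{(17/16)^j-1}{4\kappa}$ $(j=0,1,\dots)$ that are less than $\frac12$, and their images under $s\mapsto1-s$.

1. Evaluate $g_i(s)=\langle\nabla f_i(z+s(x-z)),\,x-z\rangle$ on the grid.
2. Form the Riemann sums $a_i=\sum_{j<J}(s_{j+1}-s_j)\,g_i(s_j)$ and $b_i=\sum_{j<J}(s_{j+1}-s_j)\,g_i(s_{j+1})$.
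3. The *cut* is $c_i(y)=a_i+\langle\nabla f_i(x),y-x\rangle$. Its *depth* is $h_i=a_i-\mathbb Em_i(Y)$, and its *error* is $r_i=b_i-a_i+\delta$.

---

The grid has $O(\log2\kappa)$ points, and the numbers $\mathbb Em_i(Y)$ are known without queries. Hence each test in Line 4 can be computed and uncomputed, in superposition over $i$, with $O(\log 2\kappa)$ queries.

**Theorem 2.** *Suppose that $\psi$ is $\mu$-strongly convex and (1) holds. Then Algorithm 1 makes an expected $\tilde O(n+\sqrt{d\kappa})$ queries, and its output $z$ always satisfies $F(z)-F^*\le\epsilon$. In particular, it solves Case 1 of Problem 1.*

The proof uses four lemmas, all proved in Appendix B. The first says that the cuts are valid and, on average, accurate.

**Lemma 3.** *For every $i$ we have $a_i\le f_i(x)\le b_i$, and*
$$c_i(y)\le f_i(y)\le c_i(y)+r_i+\frac\ell2\|y-x\|^2\quad\text{for all }y.\tag2$$
*Moreover, $\bar r\le\frac1{16}\big(F(x)+F(z)-2F^*\big)+2\delta$.*

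It follows that the algorithm maintains
$$m_i\le f_i\ \text{ for all } i,\qquad F(z)-F^*\le F(z)-\min M\le G.\tag3$$
Indeed, (3) holds at the start by convexity. Line 4 preserves it because $c_i\le f_i$ and $M$ only increases. Line 6 preserves it because $m_i-b_i\le f_i-f_i(x)$ and the new value of $\psi(z)-\min M$ is $G'$.

The second lemma says that the gap halves unless deep cuts are plentiful.

**Lemma 4.** *If, for every $k\in\{0,\dots,K-1\}$, fewer than $4^{-k}n$ indices pass the level-$k$ test, then $G'\le G/2$.*

A *phase* is a maximal sequence of iterations that start with the same $G$, and hence use the same $\beta$. The *gain* of a cut is the amount by which adding it in Line 4 decreases $\ln\int e^{-\beta M}$. The last two lemmas say that deep cuts have large gain and that the total gain is small.

**Lemma 5.** *If $h_i\ge r_i$ and $m_i$ is a maximum of at most $N$ affine functions, then the gain $\gamma$ of $c_i$ satisfies*
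$$\text{(a)}\ \ \gamma\ge\frac15\min\Big\{1,\frac{\beta h_i}{n}\Big\},\qquad\quad\text{(b)}\ \ \gamma\ge\frac{\beta h_i}{32\max\{n,\kappa\}}-\ln(N+1).$$

**Lemma 6.** *The gains of the cuts added in one phase sum to at most $B:=d\,(40+\ln4\kappa)$.*

**Proof of Theorem 2.** The output is $\epsilon$-optimal by (3). It remains to count queries. Line 1 makes $n$ of them.

*Number of phases.* Let $M$ and $G$ be as in Line 1, let $y$ minimize $M$, and put $t=1/\kappa$, so that $\ell t=\mu(1-t)$. By (1) and the strong convexity of $M$,
$$F(ty)\le M(ty)+\frac{\ell t^2}2\|y\|^2+\delta\le(1-t)M(0)+tM(y)+\delta=F(0)-tG+\delta.$$
So initially $G\le\kappa(\Delta+\delta)$. Each phase at least halves $G$, so there are $\tilde O(1)$ phases. The iteration that ends a phase costs $\tilde O(n)$ queries.

*Iterations that add a cut.* A cut found at level $k$ costs $\tilde O(2^k)$ queries, including the searches at lower levels. It satisfies
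$$\beta h_i\ge4^k\beta\eta=\frac{4^kd}{4K}.$$
By Lemma 5(a) and Lemma 6, a phase adds at most $5B(1+4Kn/d)$ cuts. We may therefore take $N=\tilde O(n+d)$ throughout, so that $\ln(N+1)=\tilde O(1)$.

Let $\gamma$ be the gain of the cut. There are three possibilities.

- If $\gamma<1/5$, then (a) gives $2^k\le4^k=\tilde O(\gamma n/d)$.
- If $\gamma\ge1/5$ and $n\ge\kappa$, then (b) gives $2^k\le4^k=\tilde O(\gamma n/d)$.
- If $\gamma\ge1/5$ and $n<\kappa$, then (b) gives $2^k=\tilde O(\sqrt{\gamma\kappa/d})=\tilde O(\gamma\sqrt{\kappa/d})$.

So the cut costs $\gamma\cdot\tilde O\big(n/d+\sqrt{\kappa/d}\big)$ queries. By Lemma 6, all cuts of a phase together cost $\tilde O(n+\sqrt{d\kappa})$.

*Idle iterations.* Every other iteration costs $\tilde O(n)$ and changes nothing. By Lemmas 1 and 4, an iteration is idle with probability at most $1/(2n)$, given the past. Each non-idle iteration is therefore immediately preceded by at most $1/n$ idle ones in expectation. This adds $\tilde O(1)$ to its expected cost, which the bounds above absorb. ∎

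**Remark 1.** When $\gamma\ge1/5$ we also have $2^k\le2\sqrt n\le10\gamma\sqrt n$. The same count then bounds the expected number of queries by $\tilde O(n+d\sqrt n)$. In particular, $\tilde O(n)$ queries suffice whenever $d\le\sqrt n$.

### 3.2. Corollary for the remaining settings

**Corollary 1.** *Cases 2, 3 and 4 of Problem 1 can be solved, with an output that is always $\epsilon$-optimal, using the following expected numbers of queries:*

- *Case 2: $\tilde O\big(n+\sqrt d+R\sqrt{d\ell/\epsilon}\big)$;*
- *Case 3: $\tilde O\big(n+\sqrt d+L\sqrt{d/(\mu\epsilon)}\big)$;*
- *Case 4: $\tilde O\big(n+\sqrt d+LR\sqrt d/\epsilon\big)$.*

**Proof.** If $f_i$ is convex and $L$-Lipschitz, the middle expression in (1) is at most
$$2L\|y-x\|\le\frac{L^2}\delta\|y-x\|^2+\delta.$$
So (1) holds with $\ell=128L^2/\epsilon$, and Theorem 2 gives Case 3.

In Cases 2 and 4, add $\frac{\epsilon}{2R^2}\|x\|^2$ to $\psi$. This raises the minimum by at most $\epsilon/2$ and does not increase $\Delta$. Now apply Case 1 or Case 3 with $\mu=\epsilon/R^2$ and accuracy $\epsilon/2$. ∎

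## A. Proof Details for Log-Concave Densities

Nothing in Lemma 2 is new. Part (i) is the annealing bound of Kalai & Vempala (2006), in its form for convex functions. Part (ii) is a version of the inequality of Grünbaum (1960), with an argument from reliability theory (Barlow & Proschan, 1965). Part (iii) is the usual Gaussian tail bound for strongly log-concave measures.

**Proof of Lemma 2.** (i) Translate so that $\min M=M(0)=0$. By convexity, $\beta M(u/\beta)$ is nonincreasing in $\beta$. Hence
$$\beta^d\int e^{-\beta M(y)}\,dy=\int e^{-\beta M(u/\beta)}\,du$$
is nondecreasing in $\beta$. Its logarithmic derivative, $d/\beta-\mathbb EM(Y)$, is therefore nonnegative.

(ii) Let $T(t)=\Pr[H(Y)\ge t]$. Prékopa's theorem, applied to $\mathbf 1[H(y)\ge t]\,e^{-\beta M(y)}$, shows that $T$ is log-concave. As for any tail function, $\Pr[T(H(Y))\le u]\le u$ for $u\in[0,1]$. By Jensen's inequality,
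$$\ln T(\mathbb EH(Y))\ge\mathbb E\ln T(H(Y))\ge\int_0^1\ln u\,du=-1.$$

(iii) The function
$$\langle v,y\rangle-\frac{\|v\|^2}{2\beta\mu}-\beta M(y)=-\frac{\|v-\beta\mu y\|^2}{2\beta\mu}-\beta\Big(M(y)-\frac\mu2\|y\|^2\Big)$$
is jointly concave in $(v,y)$. By Prékopa's theorem, $\ln\mathbb Ee^{\langle v,Y-\mathbb EY\rangle}-\|v\|^2/(2\beta\mu)$ is concave in $v$. Its value and gradient vanish at $v=0$, so it is nonpositive. Chernoff's bound gives the claim. ∎

## B. Proof Details for the Quantum Algorithm

**Proof of Lemma 3.** By convexity, $g_i$ is nondecreasing and $\int_0^1g_i=f_i(x)-f_i(z)=f_i(x)$. Hence $a_i\le f_i(x)\le b_i$, and (2) follows from (1).

Let $w=(x+z)/2$ and $\omega(s)=\min\{s,1-s\}+1/(4\kappa)$. By the choice of grid, the length of each cell is at most $\frac1{16}$ of the minimum of $\omega$ on that cell. Integrating by parts,
$$16(\bar b-\bar a)\le\int_0^1\omega\,d\bar g=f(x)+f(z)-2f(w)+\frac{\bar g(1)-\bar g(0)}{4\kappa}.$$
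Adding (1) for the pairs $(x,z)$ and $(z,x)$ gives $\bar g(1)-\bar g(0)\le\ell\|x-z\|^2+2\delta$. So the last term above is at most
$$\frac\mu4\|x-z\|^2+\delta\le\psi(x)+\psi(z)-2\psi(w)+\delta.$$
Thus $16(\bar b-\bar a)\le F(x)+F(z)-2F(w)+\delta$. The bound on $\bar r$ follows because $F(w)\ge F^*$. ∎

**Proof of Lemma 4.** No index passes at level $K-1$, since $4^{-(K-1)}n\le1$. The indices with $h_i-r_i<\eta$ contribute at most $\eta$ to $\bar h-\bar r$. For each $k\le K-2$, those with $4^k\eta\le h_i-r_i<4^{k+1}\eta$ contribute at most $4\eta$. Hence
$$\bar h-\bar r\le4K\eta=G/8.$$
We have $\psi(x)\le\mathbb E\psi(Y)$ and $\bar b\le\mathbb E\bar m(Y)+\bar h+\bar r$. With Lemma 2(i) and $d/\beta=G/8$, these give
$$G'\le\mathbb EM(Y)-\min M+\bar h+\bar r\le\frac G4+2\bar r.$$
By (3) and $b_i\ge f_i(x)$, we have $F(z)-F^*\le G$ and $F(x)-F^*\le G'$. Also $\delta<G/64$. Lemma 3 now yields
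$$G'\le\frac G4+\frac{G+G'}8+\frac G{16},$$
which rearranges to $G'\le G/2$. ∎

**Proof of Lemma 5.** Write $h=h_i>0$ and $H=c_i-m_i$. Then $H$ is concave, and $\mathbb EH(Y)=h$ because $c_i$ is affine and $x=\mathbb EY$. Adding the cut increases $M$ by $H_+/n$, so
$$e^{-\gamma}=\mathbb E\,e^{-\beta H(Y)_+/n}.\tag4$$

(a) By (4) and Lemma 2(ii),
$$\gamma\ge1-e^{-\gamma}\ge\frac{1-e^{-\beta h/n}}e\ge\frac15\min\Big\{1,\frac{\beta h}n\Big\}.$$

(b) The function $H$ is a minimum of at most $N$ affine functions. Let $q(y)=\alpha+\langle v,y-x\rangle$ be one of them. Then $\alpha=\mathbb Eq(Y)\ge h\ge r_i$. By (3) and (2),
$$q(y)\ge c_i(y)-f_i(y)\ge-r_i-\frac\ell2\|y-x\|^2.$$
Taking $y=x-v/\ell$ gives $\|v\|^2\le2\ell(\alpha+r_i)\le4\ell\alpha$. The event $q(Y)\le h/2$ forces $\langle v,Y-x\rangle\le-\alpha/2$. This is impossible if $v=0$. Otherwise, by Lemma 2(iii), it has probability at most
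$$\exp\Big(-\frac{\beta\mu\alpha^2}{8\|v\|^2}\Big)\le\exp\Big(-\frac{\beta h}{32\kappa}\Big).$$
Split (4) according to whether $H(Y)>h/2$, and take a union bound over the functions $q$:
$$e^{-\gamma}\le e^{-\beta h/(2n)}+Ne^{-\beta h/(32\kappa)}\le(N+1)\exp\Big(-\frac{\beta h}{32\max\{n,\kappa\}}\Big).\qquad∎$$

**Proof of Lemma 6.** Let $M$ be the model at the start of the phase. Every later model in the phase is at most $F$, so the total gain is at most $\ln\big(\int e^{-\beta M}\big/\int e^{-\beta F}\big)$. Shift $\psi$ by a constant so that $\min M=0$. Then $0\le M(z)\le F(z)\le G$ by (3).

The function $D=F-M=f-\bar m$ is nonnegative. By (1) at $z$ and the convexity of $\bar m$,
$$D(y)\le D(y)+D(2z-y)\le2D(z)+\ell\|y-z\|^2+2\delta\le3G+\ell\|y-z\|^2.$$
Put $y=z+t(u-z)$ with $t=1/(4\kappa)$. Convexity gives $M(y)\le G+tM(u)$. Strong convexity gives $\frac\mu4\|u-z\|^2\le M(u)+M(z)$, so $\ell\|y-z\|^2\le t\,(M(u)+G)$. Altogether,
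$$F(y)=M(y)+D(y)\le M(u)+5G.$$
Changing variables from $y$ to $u$, and using $\beta G=8d$, we obtain
$$\int e^{-\beta F}\ge(4\kappa)^{-d}\,e^{-40d}\int e^{-\beta M}=e^{-B}\int e^{-\beta M}.\qquad∎$$
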